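\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator*{\E}{\mathbf{E}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\conv}{conv}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[1]{\langle #1\rangle}

\begin{document}

\title{\bf The Space--Regret Trade-Off for Linear MDPs\\ With Changing Rewards, in Fixed Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
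\maketitle

\begin{abstract}
Least-squares value iteration for linear Markov decision processes stores every state that it visits.
George John, Bhattacharyya, Maniu, Myrisiotis, and Wu (2024) showed that periodic resets give space $O(AK^\rho)$ and regret $\widetilde O(K^{1-\rho/2})$, for $A$ actions and $K$ episodes.
This guarantee persists when a new linear reward is announced before every episode, and we determine how far it can be improved in that setting.
For every fixed dimension $d\ge4$ and fixed horizon $H\geq2$, we find the minimax regret, up to logarithmic factors, for every number of actions and every space budget.
Space means the bits carried between episodes; computation is unrestricted.
For constant $A$ and space $K^\rho$, the regret exponent is $\max\{\frac12,1-\frac\rho2\cdot\frac{d+1}{d-2}\}$, and two further regimes appear as $A$ grows.
Thus resetting is suboptimal in each such dimension, but neither its exponent nor its factor $A$ can be polynomially improved in all dimensions at once.
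\end{abstract}

\section{Introduction}

A reinforcement learning (RL) agent has to decide what to remember.
In a small Markov decision process (MDP), a table of transition counts suffices, whatever reward the agent is later asked to maximize.
A linear MDP has no such table: its features have dimension $d$, but its transitions involve unknown measures on a state space of arbitrary size.

The LSVI-UCB algorithm~\cite{jin} therefore keeps the features of all $A$ actions at every visited state.
Over $K$ episodes it has regret $\widetilde O(\sqrt K)$ and space $O(AK)$.
George John et al.~\cite{source} proposed \textsc{LSVI-UCB-Fixed}, which empties this buffer every $K^\rho$ episodes and achieves
\begin{equation}\label{eq:source}
\text{space } O(AK^\rho)\qquad\text{and}\qquad\text{regret } \widetilde O(K^{1-\rho/2}).
\end{equation}
They also observed that linear sketches do not readily compress the buffer, since the regression targets change nonlinearly.

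For a single reward function and i.i.d.\ initial states, \eqref{eq:source} is no barrier: Zanette and Wainwright~\cite{zw} obtain regret $\widetilde O(\sqrt K)$ in polylogarithmic space.
A buffer, however, can be reused for a different reward.
If a new linear reward is announced before each episode, LSVI-UCB can relabel its stored transitions and keep its regret bound~\cite[Theorem~1]{ayc}.
With resets, this again gives \eqref{eq:source}.
To our knowledge, no better trade-off and no polynomial space lower bound were known in this setting.

\subsection{Our Contributions}

We determine the optimal trade-off under announced rewards.
Throughout, $D:=d-2$ and
\begin{equation}\label{eq:eps}
\eps(M,A):=
\begin{cases}
(A/M)^{\frac12}\,M^{-\frac3{2D}} & \text{if } A\le M^{\frac{D-1}{2D}},\\[2pt]
(A/M)^{\frac{D-1}{2D+2}}\,M^{-\frac2D} & \text{if } M^{\frac{D-1}{2D}}\le A\le M,\\[2pt]
M^{-\frac2D} & \text{if } A\ge M.
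\end{cases}
\end{equation}
Equivalently, $\eps(M,A)$ is the smallest of these three expressions.

\begin{theorem}\label{thm:main}
Fix $d\ge4$ and $H\ge2$.
Consider linear MDPs with announced rewards, and computationally unrestricted learners that carry $M$ bits between episodes.
For all $K,A\ge2$ and $M\ge1$, the minimax expected regret is
\[
\widetilde\Theta\bigl(\sqrt K+K\,\eps(M,A)\bigr).
\]
The lower bound loses no logarithmic factor, and holds with finitely many states, a fixed initial state, and i.i.d.\ reward vectors.
The upper bound holds against adaptively chosen rewards and initial states.
\end{theorem}

In this setting, the theorem has three consequences.
\begin{enumerate}
\item
\emph{Resetting can be beaten, by an exact amount.}
For constant $A$ and $M=K^\rho$, the optimal regret is $\widetilde\Theta\bigl(\sqrt K+K^{1-\frac\rho2\cdot\frac{d+1}{d-2}}\bigr)$.
This improves on \eqref{eq:source} for every $0<\rho<1$.
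\item
\emph{No polynomial improvement holds in all dimensions.}
For $A\le M$ we have $\eps(M,A)\ge\sqrt{A/M}\,M^{-2/D}$.
So with $A=K^a$, space $AK^\rho$ forces regret $\Omega(K^{1-\rho/2-2(a+\rho)/D})$.
As $d$ grows this approaches \eqref{eq:source}, including the factor $A$ in the space.
\item
\emph{Square-root regret needs polynomial space.}
The number of bits necessary and sufficient for regret $\widetilde O(\sqrt K)$ is
\[
\widetilde\Theta\Bigl(\min\Bigl\{(AK)^{\frac D{D+3}},\ (A^{D-1}K^{D+1})^{\frac D{D^2+3D+4}},\ K^{\frac D4}\Bigr\}\Bigr).
\]
\end{enumerate}

The upper bound rests on a one-pass nonlinear sketch of the regression targets.
Hidden constants may grow exponentially or faster with $d$ and $H$, and we make no claim about running time.
The lower bound uses changing rewards in an essential way, and does not apply to the single-reward problem studied in~\cite{source}.

\subsection{Paper Outline}

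Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:prelim} defines the model.
Section~\ref{sec:tech} contains the lower bound and the algorithm, and Section~\ref{sec:conclusion} lists open problems.
Appendix~\ref{sec:sketch} constructs the sketch.

\section{Other Related Work}\label{sec:related}

\paragraph{Changing Rewards.}
Wu, Braverman, and Yang~\cite{wby} study tabular MDPs with announced preferences.
Amani, Yang, and Cheng~\cite{ayc} study linear MDPs, with no constraint on memory.
They also reduce the number of planning calls, under a completeness assumption that we do not make.

\paragraph{Sketching.}
The closest technical work is by Li, Lin, and Woodruff~\cite{llw}, which builds on the approximation theory of zonoids~\cite{blm,mat}.
They show that sketching an average of hinge functions on $\R^D$ to error $\eps$ takes $\widetilde\Theta(\eps^{-2D/(D+3)})$ bits, also in a stream.
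This is the sketching problem for $A=2$, so that exponent is theirs.
At the other extreme, arbitrary Lipschitz convex functions have metric entropy $\Theta(\eps^{-D/2})$~\cite{dudley,bron}, which corresponds to the last line of \eqref{eq:eps}.
We have not found the dependence on $A$ between these extremes in the literature, for either bound.
Moreover, a regret lower bound needs hardness of guessing a sign at a random query, whereas~\cite{llw} shows hardness of answering all queries.
For this we use nearly orthogonal ridge functions with vanishing moments, an idea from the entropy lower bounds of Siegel and Xu~\cite{sx}.

\paragraph{Convex Approximation and Sampling.}
Lemma~\ref{lem:anchors} is a noise-tolerant form of the constructions of Dudley~\cite{dudley} and Bronshtein and Ivanov~\cite{bi}.
The count in Lemma~\ref{lem:code} adapts the method of Arya, da Fonseca, and Mount~\cite{afm}, which combines Macbeath regions with the Mahler volume.
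We put these together using multilevel Monte Carlo~\cite{heinrich} and merge-and-reduce~\cite{bs}.

\paragraph{Optimism.}
Our algorithm perturbs parameters, as in~\cite{eleanor}, and searches over the vertices of an $\ell_1$ confidence ball, as in~\cite{dhk}.

\section{Preliminaries}\label{sec:prelim}

We write $\|x\|$ for the Euclidean norm, $\|x\|_\Lambda:=(x^\top\Lambda x)^{1/2}$, $z_+:=\max\{z,0\}$, and $e_i$ for the standard basis vectors.
Asymptotic notation hides constants that depend only on $d$ and $H$, and a tilde also hides $\log^{O(1)}K$.
For $p\ge1$, substitution in \eqref{eq:eps} gives
\begin{equation}\label{eq:pq}
\eps(p^D,A)=p^{-2}\,(q_p/p)^{\frac{D-1}2},
\qquad\text{where } q_p:=\min\bigl\{A^{\frac1{D-1}},(Ap)^{\frac1{D+1}},p\bigr\}\ge1 .
\end{equation}
Also, $\eps(1,A)=1$, and $\eps(cM,A)\ge c^{-2}\eps(M,A)$ for $c\ge1$.

Let $\sigma$ be a vector of independent uniform signs.
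We use Khintchine's inequality $\E|\ip{\sigma,x}|\ge\|x\|/\sqrt2$, and the maximal inequality $\E\max_{x\in X}\ip{\sigma,x}\le\sqrt{2\ln|X|}\max_{x\in X}\|x\|$ for finite sets $X$.

\begin{theorem}[\cite{aps}]\label{thm:aps}
Let $x_1,\dots,x_K\in\R^d$ have norm at most $1$, let $\lambda\ge1$, and let $\Lambda_k:=\lambda I+\sum_{i<k}x_ix_i^\top$.
\begin{enumerate}
\item[(a)] $\sum_k\|x_k\|^2_{\Lambda_k^{-1}}\le2d\ln(1+K)$.
\item[(b)] If $j\le k$ and $\det\Lambda_k\le2\det\Lambda_j$, then $\Lambda_k\preceq2\Lambda_j$.
\item[(c)] Suppose the $x_i$ are predictable and $\eta_i\in[-2,2]$ are martingale differences. With probability at least $1-\delta$, every $k$ satisfies
$\|\sum_{i<k}\eta_ix_i\|_{\Lambda_k^{-1}}^2\le4d\ln(1+K)+8\ln(1/\delta)$.
\end{enumerate}
\end{theorem}

\subsection{Linear MDPs With Announced Rewards}

\begin{definition}[Environment]
There are states $\cS$, actions $[A]$, a horizon $H$, and a known map $\phi:\cS\times[A]\to\R^d$ with $\|\phi\|\le1$.
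The transition at step $h$ is $\mathbb P_h(\cdot\,|\,s,a)=\ip{\phi(s,a),\mu_h}$.
Here $\mu_h$ is a fixed unknown vector of signed measures, with $\|\int f\,d\mu_h\|\le\sqrt d$ whenever $|f|\le1$.
At the start of each episode the learner is told a \emph{task}: an initial state $s_1$ and vectors $\theta_1,\dots,\theta_H$ of norm at most $\sqrt d$.
The rewards of that episode are $r_h(s,a)=\ip{\phi(s,a),\theta_h}\in[0,1]$.
\end{definition}

The regret of an episode is the optimal value of its task minus the reward collected.
We bound the expected sum over $K$ episodes.

\begin{definition}[Space]
A learner \emph{uses space $M$} if all that it carries from one episode to the next is a string in $\{0,1\}^M$.
Within an episode it may use this string, the episode number, $\phi$, the task, the current trajectory, fresh randomness, and unlimited computation.
\end{definition}

The minimax regret is the supremum over $\phi$, of the infimum over learners, of the supremum over $\mu$ and over strategies for choosing tasks.
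For $w\in\R^d$, let
\[
V_w(s):=\max_a\ip{\phi(s,a),w},\qquad \cB_h(w):=\int V_w\,d\mu_h .
\]
Then $\E[V_w(s_{h+1})\,|\,s_h,a_h]=\ip{\phi(s_h,a_h),\cB_h(w)}$ and $\|\cB_h(w)\|\le\sqrt d\,\|w\|$.

\section{Technical Contributions}\label{sec:tech}

Theorem~\ref{thm:main} is the conjunction of Propositions~\ref{prop:lower} and~\ref{prop:upper}.
From now on, $d\ge4$ and $H\ge2$ are fixed.

\subsection{Background: What the Buffer Is For}\label{sec:background}

Apart from exploration, least-squares value iteration needs its stored states only to evaluate sums $\sum_i\alpha_iV_w(s_i)$, for vectors $w$ that are not known in advance.
These sums effectively depend on $D=d-2$ variables.

Indeed, $\ip{\phi(s,a),\mu_1(\cS)}=1$, so all features lie in an affine hyperplane.
Knowing $\phi$, the learner can fix one such hyperplane and write $\phi(s,a)=\phi_0+Ux_{s,a}$.
Here $\phi_0$ is the point of the hyperplane nearest to the origin, $U$ has $d-1$ orthonormal columns, and $\|x_{s,a}\|\le1$.
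Then
\begin{equation}\label{eq:reduce}
V_w(s)=\ip{\phi_0,w}+\max_a\ip{x_{s,a},U^\top w}.
\end{equation}
By homogeneity, it suffices to know the last term when $U^\top w$ lies on one of the $2(d-1)$ facets of $[-1,1]^{d-1}$.
Each facet is a copy of $\cX:=[-1,1]^D$, on which this term belongs to the class
\[
\cF_A:=\Bigl\{x\in\R^D\mapsto\max_{a\in[A]}\bigl(\ip{u_a,x}+b_a\bigr)\ :\ \|u_a\|\le1,\ |b_a|\le1\Bigr\}.
\]

\subsection{The Lower Bound}

\begin{proposition}\label{prop:lower}
For all $K,A\ge2$ and $M\ge1$ there are a feature map on finitely many states and a distribution over tasks, with a fixed initial state, such that the following holds.
For every learner that uses space $M$, some $\mu$ makes its expected regret on i.i.d.\ tasks $\Omega(\sqrt K+K\eps(M,A))$.
\end{proposition}

The first action will choose between two distributions over states.
Their values differ by a signed sum of $\Theta(M)$ nearly orthogonal bumps, whose signs do not fit in memory.
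Having many actions lets one state carry many bumps, which makes the difference larger.

\paragraph{Parameters.}
Let $C\ge2$ be a large constant, and let $p$ be the least power of two with $p^D\ge CM$.
Let $q$ be the largest power of two not exceeding $\max\{1,q_p/4\}$, and put
\[
n:=\max\{1,q^2/p\},\qquad \ell:=p/(2n),\qquad N:=(p/q)^{D-1}.
\]
These are positive integers, and
\begin{equation}\label{eq:params}
q\ge q_p/8,\qquad q^2\le np,\qquad (2n+1)q^{D-1}\le\max\{A,3\}.
\end{equation}
For the last inequality, either $q=n=1$, or both $q^{D-1}$ and $q^{D+1}/p$ are at most $A/4$.

\paragraph{The Bump.}
Let $\beta_+$ be the law of $\mathrm{Bin}(2D,\frac12)/(2D)$ conditioned on the binomial being even, and $\beta_-$ its law conditioned on it being odd.
Both laws are symmetric about $\frac12$.
Define
\[
\psi(z):=\E_{b\sim\beta_+}(z-b)_+-\E_{b\sim\beta_-}(z-b)_+ .
\]
This function is continuous, vanishes outside $(0,1)$, and is not identically zero.
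Since $\psi''=\beta_+-\beta_-$, its Fourier transform satisfies
\begin{equation}\label{eq:fourier}
|\widehat\psi(\omega)|=2\,|\sin(\omega/(4D))|^{2D}/\omega^2 .
\end{equation}

\paragraph{States and Tasks.}
For $0\le i<n$ and $0\le j<\ell$, let $z_{ij}:=2\ell i+j$.
The numbers $z_{ij}$ and $z_{ij}+\ell$ list $0,\dots,p-1$ once each.
For $b\in[0,1]^n$, let
\[
T_{j,b}(z):=\sum_{i=0}^{n-1}\Bigl[(z-z_{ij}-b_i)_++\bigl(z-z_{ij}-\ell-(1-b_i)\bigr)_+\Bigr].
\]
This is a convex function with at most $2n+1$ affine pieces.
Its $i$-th summand depends on $b_i$ only for $z\in(z_{ij},z_{ij}+\ell+1)$, and these intervals are disjoint.
Changing $b_i$ changes the two terms of the summand in opposite directions, each by at most $1$.
Hence $|T_{j,b}-T_{j,b'}|\le1$ for all $b,b'$.

Call the points $c\in[q]^{D-1}$ \emph{centers}.
Besides the initial state $s_0$, there is a state $s=(\zeta,j,(b_c)_c)$ for each $\zeta\in[p/q]^{D-1}$, each $0\le j<\ell$, and each choice of vectors $b_c\in\{0,\frac1{2D},\dots,1\}^n$, one per center.
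For $(y,z)\in\R^{D-1}\times\R$, put
\[
f_s(y,z):=\max_c\Bigl\{4\ip{c,y}-2\|c\|^2+T_{j,b_c}\bigl(z+\ip{\zeta,y}\bigr)\Bigr\}.
\]
To draw a task, choose a uniform center $c$, a uniform $y$ in the cube $Q_c:=c+[-\frac14,\frac14]^{D-1}$, and an independent uniform $z\in[-2Dp,p]$.
For $y\in Q_c$ and $c'\ne c$ we have $2\|y-c'\|^2-2\|y-c\|^2\ge1$.
So the maximum defining $f_s$ is attained at $c$.

Suppose first that $A\ge3$.
By \eqref{eq:params}, $f_s$ is a maximum of at most $A$ linear forms in $(y/q,z/p,1)$, all with coefficients $O(np)$.
On tasks, the vector $(y/q,z/p,1)$ has norm $O(1)$.
Let $\xi$ be this vector divided by a constant, so that $\|\xi\|\le1$.
Then there are $B=O(np)$ and vectors $x_{s,a}$ in the unit ball of $\R^{D+1}$ with
$f_s(y,z)=B\max_{a\in[A]}\ip{x_{s,a},\xi}$.
At $s_0$, let $x_{s_0,1}:=e_1$, and $x_{s_0,a}:=-e_1$ for $a>1$.
Set
\[
\phi(s,a):=(x_{s,a},1)/\sqrt2,\qquad \theta_2:=(\xi,1)/\sqrt2,\qquad \theta_h:=0\ \text{ for }h\ne2 .
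\]
All rewards lie in $[0,1]$, and the best reward at a state $s\neq s_0$ in step $2$ is $\frac12+f_s(y,z)/(2B)$.

\paragraph{Transitions.}
Take a sign $\sigma_\iota$ for each index $\iota=(\zeta,j,c,i)$.
The distribution $\nu_\pm$ draws $\zeta$ and $j$ uniformly, and then draws each $b_{c,i}$ independently from $\beta_{\pm\sigma_\iota}$.
Let
\[
\mu_1:=(\nu_+-\nu_-,0,\dots,0,\nu_++\nu_-)/\sqrt2 .
\]
The feature $(x,1)/\sqrt2$ then leads to the probability distribution $\frac{1+x_1}2\nu_++\frac{1-x_1}2\nu_-$.
For $h\ge2$ let $\mu_h:=(0,\dots,0,\sqrt2\,\delta_{s_0})$.
We have $\|\int f\,d\mu_h\|\le\sqrt2$ whenever $|f|\le1$, so this is a valid linear MDP.

At $s_0$, action $1$ leads to $\nu_+$ and the other actions lead to $\nu_-$.
By the symmetry of $\beta_\pm$, the optimal action value of action $1$ exceeds that of the others by
\begin{equation}\label{eq:gap}
\frac{G_\sigma(y,z)}{2BN\ell},\qquad\text{where }G_\sigma:=\sum_\iota\sigma_\iota g_\iota
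\end{equation}
and
\[
g_\iota(y,z):=\mathbf 1[y\in Q_c]\Bigl(\psi\bigl(z+\ip{\zeta,y}-z_{ij}\bigr)+\psi\bigl(z+\ip{\zeta,y}-z_{ij}-\ell\bigr)\Bigr).
\]

If $A=2$, then $q=n=1$.
In that case we add to the state a fair bit that deletes one of the two terms of $T_{j,b}$.
Then $f_s$ has two pieces and \eqref{eq:gap} is halved, which affects only constants.

\begin{lemma}\label{lem:bumps}
Take expectations over a random task and uniform signs.
With constants independent of $C$, we have $\E|G_\sigma|=\Omega(\sqrt N)$, and for all real coefficients $\alpha_\iota$,
\[
\E\Bigl(\sum_\iota\alpha_\iota g_\iota\Bigr)^2\le O(N/p^D)\sum_\iota\alpha_\iota^2 .
\]
\end{lemma}

\begin{proof}
For a fixed task, at most one $g_\iota$ is nonzero for each $\zeta$.
Khintchine's inequality and Cauchy--Schwarz give $\E_\sigma|G_\sigma|\ge(2N)^{-1/2}\sum_\iota|g_\iota|$.
Since $0\le\ip{\zeta,y}\le2Dp$, the range of $z+\ip{\zeta,y}$ contains $[0,p]$ for every $y$ and $\zeta$.
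Hence $\E\sum_\iota|g_\iota|=N\int|\psi|/(2D+1)$, which proves the first claim.

The density of tasks is $O(1/(pq^{D-1}))=O(N/p^D)$, and the cubes $Q_c$ are disjoint.
So it suffices to fix $c$ and bound the Lebesgue integral over $Q_c\times\R$ by $O(\sum\alpha_\iota^2)$, where the sum runs over indices with center $c$.
On this set,
\[
\sum_\iota\alpha_\iota g_\iota=\sum_\zeta\sum_{m=0}^{p-1}\alpha'_{\zeta,m}\,\psi\bigl(z+\ip{\zeta,y}-m\bigr),
\qquad\text{with }\sum(\alpha'_{\zeta,m})^2=2\sum\alpha_\iota^2 .
\]
Let $P_\zeta(\omega):=\sum_m\alpha'_{\zeta,m}e^{-\mathrm im\omega}$.
By Plancherel's theorem in $z$, the integral equals
\[
\frac1{2\pi}\int_\R|\widehat\psi(\omega)|^2\int_{Q_c}\Bigl|\sum_\zeta P_\zeta(\omega)e^{\mathrm i\omega\ip{\zeta,y}}\Bigr|^2dy\,d\omega .
\]
Enlarge $Q_c$ until its side is a multiple of $2\pi/|\omega|$.
The exponentials become orthogonal, so the inner integral is at most $(\frac12+\frac{2\pi}{|\omega|})^{D-1}\sum_\zeta|P_\zeta(\omega)|^2$.
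By \eqref{eq:fourier},
\[
|\widehat\psi(\omega)|^2\Bigl(\frac12+\frac{2\pi}{|\omega|}\Bigr)^{D-1}=O\Bigl(\frac1{1+\omega^4}\Bigr).
\]
Each $P_\zeta$ is $2\pi$-periodic, so Parseval's identity on each period finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Draw $\sigma$ uniformly, and fix an episode.
For $m\in\{0,1\}^M$, let $(1+u_m(y,z))/2$ be the probability that the learner begins with action $1$, given memory $m$ and task $(y,z)$.
The functions $u_m$ do not depend on $\sigma$.

Put $\alpha_{m,\iota}:=\E[u_mg_\iota]$.
Since $|u_m|\le1$, Lemma~\ref{lem:bumps} gives
\[
\|\alpha_m\|^2=\E\Bigl[u_m\sum_\iota\alpha_{m,\iota}g_\iota\Bigr]\le O\bigl(\sqrt{N/p^D}\bigr)\|\alpha_m\| .
\]
The current task is independent of the pair formed by $\sigma$ and the actual memory $\mathbf m$.
By the maximal inequality,
\[
\E[u_{\mathbf m}G_\sigma]\le\E\max_m\ip{\sigma,\alpha_m}=O\bigl(\sqrt{MN/p^D}\bigr)=O\bigl(\sqrt{N/C}\bigr).
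\]
For large $C$ this is at most $\frac12\E|G_\sigma|$.
By \eqref{eq:gap}, the expected regret of the episode is at least
\[
\frac{\E|G_\sigma|-\E[u_{\mathbf m}G_\sigma]}{4BN\ell}=\Omega\Bigl(\frac1{p^2\sqrt N}\Bigr)=\Omega(\eps(M,A)),
\]
where we used $B\ell=O(p^2)$, \eqref{eq:pq}, and \eqref{eq:params}.
Summing over episodes and fixing the worst $\sigma$ gives $\Omega(K\eps(M,A))$.

If $\sqrt K$ is the larger term, use the same embedding with only two states besides $s_0$, having $x_{s,a}=e_1$ and $x_{s,a}=-e_1$ respectively, and with $\xi=e_1$.
As $\nu_\pm$ vary, this is an arbitrary two-armed Bernoulli bandit, whose minimax regret is $\Omega(\sqrt K)$~\cite{acfs}.
\end{proof}

\subsection{LSVI With Sketched Targets}

The matching algorithm replaces the buffer by the following data structure, which is constructed in Appendix~\ref{sec:sketch}.
We may assume that $K$ exceeds a large constant.

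\begin{proposition}\label{prop:sketch}
Let $1\le p\le K$.
There is a randomized data structure that stores $\widetilde O(p^D)$ bits between updates and has the following guarantee.
It receives at most $K$ adaptively chosen pairs $(\alpha_i,f_i)$, with $\alpha_i\in\{\frac1K,\frac2K,\dots,1\}$ and $f_i\in\cF_A$.
With probability at least $1-K^{-2}$, at all times and for all $x\in\cX$, it estimates $\sum_i\alpha_if_i(x)$ within $\eps(p^D,A)\sum_i\alpha_i$.
\end{proposition}

Write $\eps:=\eps(p^D,A)$.
By Section~\ref{sec:background}, $2(d-1)$ copies of this structure, together with the total weight, form a \emph{state sketch} $\mathsf S$.
It receives pairs $(\alpha_i,s_i)$ and, unless a copy fails, satisfies
\begin{equation}\label{eq:statesketch}
\Bigl|\mathsf S(w)-\sum_i\alpha_iV_w(s_i)\Bigr|\le\eps\|w\|\sum_i\alpha_i\qquad\text{for all }w\in\R^d .
\end{equation}
Pairs of weight zero are skipped.

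Algorithm~\ref{alg} divides the data of each step $h$ into \emph{phases}.
Opening a phase saves the current Gram matrix as $\bar\Lambda$ and creates empty state sketches $\mathsf S_{j,+},\mathsf S_{j,-}$ for $j\in[d]$.
Old phases are kept.
The regression estimate is
\[
\widehat\cB_h(w):=\Lambda_h^{-1}\sum_{\text{phases of step }h}\bar\Lambda^{1/2}\bigl(\mathsf S_{j,+}(w)-\mathsf S_{j,-}(w)\bigr)_{j\in[d]} .
\]
The bonus and the clipping of LSVI-UCB would take the targets outside the family \eqref{eq:reduce}.
We therefore obtain optimism by perturbing $w$.

\begin{algorithm}[ht]
\caption{LSVI with sketched targets.}\label{alg}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} $\phi$, $K$, $H$, $p$.
\STATE $\lambda:=\lceil(1+\eps^2K)\ln^2K\rceil$. For each $h$, set $\Lambda_h:=\lambda I$ and open a phase.
\FOR{episode $k:=1,\dots,K$}
\STATE Receive $s_1$ and $\theta_1,\dots,\theta_H$.
\FOR{each $(v_1,\dots,v_H)\in\{\pm e_1,\dots,\pm e_d\}^H$}
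\STATE $w_{H+1}:=0$
\STATE $w_h:=\theta_h+\widehat\cB_h(w_{h+1})+2d\sqrt\lambda\,\|w_{h+1}\|\,\Lambda_h^{-1/2}v_h$ for $h=H,\dots,1$
\ENDFOR
\STATE Keep the candidate $(w_1,\dots,w_H)$ with the largest $V_{w_1}(s_1)$.
\FOR{step $h:=1,\dots,H$}
\STATE Play $a_h\in\arg\max_a\ip{\phi(s_h,a),w_h}$ and observe $s_{h+1}$.
\STATE Round the coordinates of $\phi(s_h,a_h)$ toward zero to multiples of $1/K$, giving $\tilde\phi$.
\STATE $u:=\bar\Lambda^{-1/2}\tilde\phi$, using the current phase of step $h$.
\STATE For $j\in[d]$, insert $(\lfloor K|u_j|\rfloor/K,\,s_{h+1})$ into $\mathsf S_{j,\operatorname{sign}(u_j)}$ of that phase.
\STATE $\Lambda_h:=\Lambda_h+\tilde\phi\tilde\phi^\top$. If $\det\Lambda_h>2\det\bar\Lambda$, open a new phase for step $h$.
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

Each step has $O(\log K)$ phases, and every stored matrix has $O(\log K)$ bits.
So the algorithm uses space $\widetilde O(p^D)$.

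\begin{lemma}\label{lem:confidence}
With probability at least $1-1/K$, at the start of every episode, for all $h$ and $w$,
\begin{equation}\label{eq:confidence}
\|\widehat\cB_h(w)-\cB_h(w)\|_{\Lambda_h}\le2\sqrt{d\lambda}\,\|w\| .
\end{equation}
\end{lemma}

\begin{proof}
By homogeneity, let $\|w\|=1$.
Fix $h$ and drop it from the notation.
Let $\phi_i,\tilde\phi_i,u_i,s'_i$ be the feature, rounded feature, vector $u$, and next state of an earlier episode $i$.
Then $\Lambda(\widehat\cB(w)-\cB(w))$ equals
\begin{align*}
&\Bigl[\Lambda\widehat\cB(w)-\sum_i\tilde\phi_iV_w(s_i')\Bigr]
+\sum_i\tilde\phi_i\bigl(V_w(s_i')-\ip{\phi_i,\cB(w)}\bigr)\\
&\qquad+\sum_i\tilde\phi_i\ip{\phi_i-\tilde\phi_i,\cB(w)}-\lambda\cB(w).
\end{align*}
We bound these four terms in the norm $\|\cdot\|_{\Lambda^{-1}}$.

All sketches satisfy \eqref{eq:statesketch}, except with probability $O(K^{-2}\log K)$.
Since $\bar\Lambda\preceq\Lambda$ for every phase, the first term is at most $\eps\sum_i\|u_i\|_1+O(1)$, where $O(1)$ covers the rounding of weights.
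By parts (b) and (a) of Theorem~\ref{thm:aps}, $\sum_i\|u_i\|^2=O(\log K)$.
So the first term is $O(1+\eps\sqrt{K\log K})$.

For the second term, apply part (c) on a $(1/K)$-net of the unit sphere.
The noise is $2$-Lipschitz in $w$, so this term is $O(\sqrt{\log K})$ for all $w$, except with probability $K^{-2}$.
The third term is $O(1)$, and the fourth is at most $\sqrt{d\lambda}$.
For large $K$, the first three sum to at most $\sqrt{d\lambda}$.
\end{proof}

\begin{proposition}\label{prop:upper}
For every feature map and every $M\geq1$, some learner that uses space $M$ has expected regret $\widetilde O(\sqrt K+K\eps(M,A))$, for all $\mu$ and all adaptively chosen tasks.
\end{proposition}

\begin{proof}
Consider an episode of Algorithm~\ref{alg} at whose start \eqref{eq:confidence} holds.
For any candidate, the residual $\eta_h:=w_h-\theta_h-\cB_h(w_{h+1})$ satisfies $\|\eta_h\|_{\Lambda_h}\le4d\sqrt\lambda\,\|w_{h+1}\|$.
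As $\Lambda_h\succeq\lambda I$, this gives $\|w_h\|\le\sqrt d+5d\|w_{h+1}\|$.
Hence $\|w_h\|=O(1)$ and $\|\eta_h\|_{\Lambda_h}=O(\sqrt\lambda)$.

Write $\phi_h:=\phi(s_h,a_h)$.
We have
\[
V_{w_h}(s_h)\ge\ip{\phi_h,w_h}=r_h(s_h,a_h)+\E[V_{w_{h+1}}(s_{h+1})\,|\,s_h,a_h]+\ip{\phi_h,\eta_h}.
\]
By telescoping, the value $V^\pi(s_1)$ of any policy $\pi$ for the current task satisfies
\begin{equation}\label{eq:telescope}
V_{w_1}(s_1)-V^\pi(s_1)\ge\sum_h\ip{\mathbf E_\pi\phi_h,\eta_h},
\end{equation}
with equality if $\pi$ is greedy for the candidate.

Let $\pi^*$ be optimal and $\bar\phi_h:=\mathbf E_{\pi^*}\phi_h$.
Some candidate has $\ip{\Lambda_h^{-1/2}\bar\phi_h,v_h}\ge\|\bar\phi_h\|_{\Lambda_h^{-1}}/\sqrt d$ for every $h$.
For this candidate, \eqref{eq:confidence} gives $\ip{\bar\phi_h,\eta_h}\ge0$, and so $V_{w_1}(s_1)\ge V^{\pi^*}(s_1)$.
The chosen candidate satisfies this last inequality too.
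By the equality case of \eqref{eq:telescope}, the expected regret of the episode is at most $O(\sqrt\lambda)\sum_h\E\|\phi_h\|_{\Lambda_h^{-1}}$.

Failure of \eqref{eq:confidence} costs at most $H$ in total expectation.
Since $\|\phi_h-\tilde\phi_h\|\le\sqrt d/K$, Theorem~\ref{thm:aps}(a) bounds the expected regret by $O(\sqrt{\lambda K\log K})=\widetilde O(\sqrt K+K\eps)$.

It remains to choose $p$.
The algorithm uses at most $p^D\ln^cK$ bits for a constant $c$.
If $M<\ln^cK$, then $\eps(M,A)\ge\ln^{-2c}K$, and a learner with no memory meets the bound.
Otherwise take $p:=\min\{K,(M/\ln^cK)^{1/D}\}$, which gives $\eps\le K^{-2}+\eps(M,A)\ln^{2c}K$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For linear MDPs of fixed dimension $d\geq4$ and fixed horizon with announced rewards, we have determined the optimal regret for every number of actions and every space budget, up to logarithmic factors.
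The resetting scheme of~\cite{source} attains the limit of the optimal exponents as $d\to\infty$.

Two questions remain.
Can the optimal trade-off be reached within the running time of \textsc{LSVI-UCB-Fixed}?
And what is the right dependence on $d$ and $H$ when they grow with $K$?

\appendix

\section{The Sketch}\label{sec:sketch}

We prove Proposition~\ref{prop:sketch}.
The sketch stores the average function at $O(p^D)$ anchor points and interpolates between them.
The interpolation error is nonnegative and small on average, so it can be estimated from a small sample.
Most of the sampled functions need only be stored coarsely.

\subsection{Preliminaries (cont.)}

We use four standard facts of convexity in $\R^D$~\cite{schneider,rock}.
Let $S$ be a convex body that is symmetric about the origin, and let $S^\circ$ be its polar.
\begin{enumerate}
\item[(F1)] (Auerbach) There are $b_1,\dots,b_D\in S$ with $S\subseteq D\conv\{\pm b_i\}$.
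\item[(F2)] (Mahler) $\vol(S)\vol(S^\circ)\ge4^D/(D!)^2$.
\item[(F3)] A convex body $Y$ with centroid $\bar y$ satisfies $Y-Y\subseteq(D+1)(Y-\bar y)$.
\item[(F4)] For convex $g:\R^D\to\R$ and $\delta>0$, the set $\{y:g(x+v)\ge g(x)+\ip{y,v}-\delta\text{ for all }v\}$ is compact and convex. Its support function is $v\mapsto\inf_{s>0}(g(x+sv)-g(x)+\delta)/s$.
\end{enumerate}

Set
\[
t:=1/p,\qquad \eps:=\eps(p^D,A)\le t^2,\qquad L:=\lceil\log_2K\rceil,\qquad \gamma:=\eps/(t^2L^4).
\]
Let $\tau$ be the power of two in $(\gamma t^2/2,\gamma t^2]$, and let $\Gamma:=\tau\Z^D\cap\cX$.
By \eqref{eq:pq}, $\log(1/\tau)=O(L)$.

A \emph{stencil} $\chi$ for $x\in\Gamma$ is a representation $x=\sum_j\omega_jv_j$ as a convex combination of affinely independent points $v_j\in\Gamma$.
Its \emph{points} are $x$ and the $v_j$, and its \emph{width} is their diameter.
There are $e^{O(L)}$ stencils.
The interpolation error of a function $f$ is
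\[
J_\chi(f):=\sum_j\omega_jf(v_j)-f(x).
\]
It is linear in $f$, zero for affine $f$, and nonnegative for convex $f$.

\subsection{Some Useful Results}

\begin{lemma}[Anchors]\label{lem:anchors}
There is a constant $C_0$ with the following property.
Let $F$ be convex and $1$-Lipschitz, and let $|\widetilde F-F|\le t^2$ on $\Gamma$.
From $\widetilde F$ one can compute a set $\cN\subseteq\Gamma$ of $O(p^D)$ points.
From $\cN$ and $\widetilde F|_\cN$ alone one can then compute, for each $x\in\Gamma$, a stencil $\chi$ with all $v_j\in\cN$, width at most $C_0t$, and $J_\chi(F)=O(t^2)$.
\end{lemma}

\begin{proof}
Let $G_y(v):=F(v)+\frac12\|v\|^2-\ip{y,v}$, and define $\widetilde G_y$ in the same way from $\widetilde F$.
For each face $\Phi$ of $\cX$, including $\cX$ itself, and each $y'\in t\Z^D\cap[-2,2]^D$, put into $\cN$ a minimizer of $\widetilde G_{y'}$ on $\Phi\cap\Gamma$.
This gives $O(p^D)$ points, among them all vertices of $\cX$.

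For $y\in\R^D$, let $x_y$ minimize $G_y$ on $\cX$.
By strong convexity,
\begin{equation}\label{eq:strong}
G_y(v)-G_y(x_y)\ge\tfrac12\|v-x_y\|^2\qquad\text{for all }v\in\cX .
\end{equation}
We claim that $\min_\cN G_y\le G_y(x_y)+O(t^2)$.
Let $\Phi$ be the smallest face containing $x_y$.
In each coordinate that is free on $\Phi$, optimality forces $|y_i|\le2$.
Choose $y'$ within $t$ of $y$ in those coordinates, and let $v$ be the anchor for $(\Phi,y')$.
Comparing $v$ with the point of $\Phi\cap\Gamma$ nearest to $x_y$ gives $G_{y'}(v)\le G_{y'}(x_y)+O(t^2)$.
Hence
\[
G_y(v)-G_y(x_y)\le O(t^2)+\sqrt D\,t\,\|v-x_y\| .
\]
With \eqref{eq:strong}, this gives $\|v-x_y\|=O(t)$ and then the claim.

Given $x$, minimize $\sum_{v\in\cN}\omega_v\widetilde G_0(v)$ over all convex combinations with $\sum_v\omega_vv=x$.
A basic optimal solution of this linear program is a stencil $\chi$.
By complementary slackness, there is a $y$ such that each $v_j$ in its support minimizes $\widetilde G_y$ on $\cN$.
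The claim gives $G_y(v_j)\le G_y(x_y)+O(t^2)$.
So the width is $O(t)$ by \eqref{eq:strong}, and $J_\chi(F)\le J_\chi(G_y)=O(t^2)$.
\end{proof}

From now on, we consider only stencils of width at most $r:=C_0t$.
The next lemma accounts for the middle regime of \eqref{eq:eps}.

\begin{lemma}[Codes]\label{lem:code}
Let $\tau/2\le\delta\le t$.
Every $f\in\cF_A$ has a code of
\[
O\bigl(L\min\{A,\ t\,\delta^{-(D+1)/2}\}\bigr)
\]
bits that determines, for every stencil $\chi$, a number $J^\delta_\chi(f)\ge0$ with $J_\chi(f)-O(\delta)\le J_\chi^\delta(f)\le J_\chi(f)$.
\end{lemma}

\begin{proof}
It suffices to estimate $J_\chi(f)$ within $O(\delta)$, since we can then subtract the error bound and take the positive part.
Rounding the coefficients of $f$ does this with $O(LA)$ bits.
For the other bound we estimate $J_\chi(g)$ for $g:=f+\frac12\|\cdot\|^2$.
This differs from $J_\chi(f)$ by a known amount.

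\emph{Sections.}
Let
\[
g[x,v]:=g(x+v)+g(x-v)-2g(x),\qquad S_x:=\{v:g[x,v]\le\delta\}.
\]
Since $\|v\|^2\le g[x,v]\le2\|v\|+\|v\|^2$, the symmetric convex body $S_x$ lies between the balls of radii $\delta/3$ and $1$.
Let $\ell_x$ be a supporting affine function of $g$ at $x$, and let $\varphi_x(v):=(g-\ell_x)(x+v)$.
Then $\varphi_x$ is convex and nonnegative, $\varphi_x(0)=0$, and $\varphi_x(v)+\varphi_x(-v)=g[x,v]$.
In particular, $0\le g-\ell_x\le\delta$ on $x+S_x$.

If $z=x+v/3$ and $u,v\in S_x$, then
\[
g[z,u/3]\le\varphi_x\Bigl(\frac{v+u}3\Bigr)+\varphi_x\Bigl(\frac{v-u}3\Bigr)\le\tfrac23\varphi_x(v)+\tfrac13g[x,u]\le\delta .
\]
Thus $z\in x+\frac13S_x$ implies $S_x\subseteq3S_z$.
Applying this in both directions shows that
\begin{equation}\label{eq:engulf}
z\in x+\tfrac19S_x\quad\Longrightarrow\quad S_x\subseteq3S_z\ \text{ and }\ S_z\subseteq3S_x .
\end{equation}

\emph{The code.}
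Call $x$ \emph{thin} if $S_x$ does not contain the ball of radius $r$ about the origin.
Let $\kappa:=1/(40D)$.
Choose a maximal family of thin points $x_1,\dots,x_m\in\Gamma$ such that the sets $x_j+\kappa S_j$ are pairwise disjoint, where $S_j:=S_{x_j}$.
For any thin $x\in\Gamma$, the set $x+\kappa S_x$ meets some $x_j+\kappa S_j$.
Then $S_x\subseteq9S_j$ by \eqref{eq:engulf}, and so $x\in x_j+10\kappa S_j=x_j+S_j/(4D)$.

Apply (F1) to $S_j$, and round each $b_i/2$ to within distance $\delta/(12D)$.
The rounding errors lie in $S_j/(4D)$.
Comparing support functions, the symmetric convex hull $P_j$ of the rounded vectors satisfies $S_j/(4D)\subseteq P_j\subseteq S_j$.
For each $j$, the code lists $x_j$, $P_j$, and the coefficients of $\ell_{x_j}$ to accuracy $\delta$.
This takes $O(Lm)$ bits.

If each point of a stencil lies in some $x_j+P_j$, the decoder knows $g$ at all these points within $O(\delta)$.
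Otherwise, some point $v$ of the stencil is not thin.
Then the whole stencil lies in $v+S_v$, so $0\le J_\chi(g)\le\delta$ and the decoder answers $0$.
It remains to bound $m$.

\emph{Primal volume.}
Let $z\in x_j+\kappa S_j\subseteq[-2,2]^D$.
By \eqref{eq:engulf}, $S_z$ does not contain the ball of radius $3r$.
Being convex and symmetric, it misses $r'e_i$ for some $i$, where $r':=3\sqrt D\,r$.
Hence $\sum_ig[z,r'e_i]>\delta$.

Now view $g$ as a function of the $i$-th coordinate alone.
It is $O(1)$-Lipschitz on the relevant range, so
\[
\int_{-2}^2g[z,r'e_i]\,dz_i=\int_0^{r'}\bigl(g(2+s)-g(2-s)+g(-2-s)-g(-2+s)\bigr)\,ds=O(t^2).
\]
Markov's inequality and disjointness give
\begin{equation}\label{eq:primal}
\sum_j\vol(S_j)=O(t^2/\delta).
\end{equation}

\emph{Dual volume.}
Let $Y_j$ be the set in (F4) at $x=x_j$.
Testing with unit vectors $v$ shows that all $Y_j$ lie in a common ball of radius $O(1)$.
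Write $\varphi:=\varphi_{x_j}$, and take $v$ on the boundary of $S_j$.
For every $s>0$ we have $(\varphi(sv)+\delta)/s\ge\varphi(v)$, by convexity if $s\ge1$ and because $\varphi(v)\le\delta$ if $s\le1$.
By (F4), the support function of $Y_j-Y_j$ at $v$ is at least $\varphi(v)+\varphi(-v)=\delta$.
That is, $Y_j-Y_j\supseteq\delta S_j^\circ$.
By (F3), $Y_j$ contains $\bar y_j+2\delta'S_j^\circ$, where $\bar y_j$ is its centroid and $\delta':=\delta/(2D+2)$.
Let $Y_j':=\bar y_j+\delta'S_j^\circ$.

We show that each $y$ belongs to $O(1)$ of the sets $Y'_j$.
Let $E(z)$ be $g(z)-\ip{y,z}$ minus its minimum over $\R^D$, and let $Z:=\{z:E(z)\le3\delta\}$.
Suppose $y\in Y_j'$.
Then $E(x_j)\le\delta$, so every $v\in S_j$ has
\[
E(x_j+v)\le g[x_j,v]+2E(x_j)\le3\delta .
\]
Also, $y+y'\in Y_j$ for all $y'\in\delta'S_j^\circ$, so $E(x_j+v)\ge\ip{y',v}-\delta$ for every $v$.
Together these give
\[
x_j+S_j\subseteq Z\subseteq x_j+8(D+1)S_j .
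\]
Thus the disjoint sets $x_j+\kappa S_j$ with $y\in Y_j'$ all lie in $Z$, and each has volume $\Omega(\vol Z)$.
There are only $O(1)$ of them.
Hence $\sum_j\vol(Y_j')=O(1)$, which means $\sum_j\vol(S_j^\circ)=O(\delta^{-D})$.

Finally, by (F2), Cauchy--Schwarz, and \eqref{eq:primal},
\[
m=O\Bigl(\sum_j\sqrt{\vol(S_j)\vol(S_j^\circ)}\Bigr)=O\bigl(t\,\delta^{-(D+1)/2}\bigr).\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:sketch}}

Let $\delta_i:=2^{-i}t$ for $0\le i\le I$, where $I=O(L)$ is the first index with $\delta_I\le\tau$.
The \emph{level-$i$ record} of $f$ consists of its codes at accuracies $\delta_i$ and, if $i\geq1$, $\delta_{i-1}$.
It determines
\[
X_{i,\chi}(f):=J_\chi^{\delta_i}(f)-J_\chi^{\delta_{i-1}}(f),
\]
where the second term is zero for $i=0$.
By Lemma~\ref{lem:code} and the bound $J_\chi(f)\le C_0t$,
\begin{equation}\label{eq:levels}
|X_{i,\chi}(f)|\le\min\{J_\chi(f),O(\delta_i)\},\qquad
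\Bigl|\sum_iX_{i,\chi}(f)-J_\chi(f)\Bigr|=O(\tau).
\end{equation}

\subsubsection{Construction}

A \emph{block} of height $l$ summarizes $2^l$ consecutive items, with total weight $W$ and weighted average $F$.
It stores $W$, a set of anchors, and the values at these anchors of an approximation $\widetilde F$ of $F$.
For each $i$ it also stores a list of
\[
n_i:=\lceil L^2\delta_i/(\gamma t)^2\rceil
\]
level-$i$ records.
Given $x\in\Gamma$, the block finds the stencil $\chi$ of Lemma~\ref{lem:anchors} and returns
\[
\widehat F(x):=\sum_j\omega_j\widetilde F(v_j)-\sum_{i=0}^I\bigl(\text{average of }X_{i,\chi}\text{ over list }i\bigr).
\]
If the stencil is too wide, the block returns $0$. This happens only on the failure event below.

A new item $f$ becomes a block of height $0$.
Its function $\widetilde F$ is $f$ rounded to multiples of $\tau$, and its lists hold copies of the records of $f$.

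Whenever two blocks have equal height, they are merged.
The new weight is $W:=W_1+W_2$, and the new $\widetilde F$ is $(W_1\widehat F_1+W_2\widehat F_2)/W$, rounded to multiples of $\tau$.
Each entry of each new list is drawn independently: choose block $b\in\{1,2\}$ with probability $W_b/W$, and copy a uniform entry from its list of the same level.

In both cases we compute the anchors from $\widetilde F$ by Lemma~\ref{lem:anchors}, and discard the other values of $\widetilde F$.
Between updates there are at most $L+1$ blocks, each of height at most $L$.
A query is rounded to $\Gamma$ and answered by the sum of $W\widehat F$ over the blocks.

\subsubsection{Accuracy}

Fix a merge and condition on everything that precedes it.
Fix $i$ and $\chi$, and let $X$ be the positive or the negative part of $X_{i,\chi}$.
Let $\hat a$ be the average of $X$ over the new list.
Its conditional mean $a$ is the weighted mean of the averages over the two old lists.
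Since $0\le X\le O(\delta_i)$, each draw has variance $O(\delta_ia)$.
Bernstein's inequality gives
\[
\Pr\bigl[|\hat a-a|>\gamma(a+t^2)\bigr]\le2\exp\bigl(-\Omega(n_i\gamma^2t^2/\delta_i)\bigr)\le e^{-\Omega(L^2)} .
\]
There are $e^{O(L)}$ such events, so with probability at least $1-K^{-2}$ none of them occurs.
Because of the conditioning, this also holds for adaptively chosen items.
Assume from now on that none occurs.

Consider a block of height $l$.
Let $\hat a$ be the average of $X$ over its list, and let $\bar a$ be the true weighted mean of $X$ over its items.
Induction on $l$ gives
\[
(1-\gamma)^l(\bar a+t^2)\le\hat a+t^2\le(1+\gamma)^l(\bar a+t^2).
\]
By \eqref{eq:levels}, $\bar a\le J_\chi(F)$.
As $\gamma\le L^{-4}$, we get $|\hat a-\bar a|=O(L\gamma)\,(J_\chi(F)+t^2)$.

Suppose that the block has $|\widetilde F-F|\le\eta\le t^2$ on $\Gamma$.
By Lemma~\ref{lem:anchors}, its stencils have $J_\chi(F)=O(t^2)$.
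Summing over levels and signs, and using \eqref{eq:levels}, we obtain
\[
|\widehat F-F|\le\eta+O(L^2\gamma t^2)\qquad\text{on }\Gamma .
\]
The coefficient of $\eta$ is $1$ because interpolation takes a convex combination.
Merging also takes a convex combination, and rounding adds at most $\tau$.
By induction on the height, the errors of both $\widetilde F$ and $\widehat F$ are $O(L^3\gamma t^2)=O(\eps/L)$.
For large $K$ this is at most $\eps/2\le t^2$, which maintains the hypothesis on $\eta$.
Rounding the query adds at most $\sqrt D\,\tau\le\eps/2$ per unit of weight.
This proves the error bound.

\subsubsection{Space}

The anchors and their values take $O(Lp^D)$ bits per block.
Write $q:=q_p$.
By \eqref{eq:pq}, $\gamma^{-2}=L^8(p/q)^{D-1}$.
By Lemma~\ref{lem:code}, list $i$ therefore takes
\[
\widetilde O\Bigl(p^2(p/q)^{D-1}\cdot\min\bigl\{A\delta_i,\ t\,\delta_i^{-(D-1)/2}\bigr\}\Bigr)
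\]
bits.
We check that the minimum is $\widetilde O(q^{D-1}/p)$ in each of the three regimes.
\begin{enumerate}
\item If $q=A^{1/(D-1)}$, then $A\delta_i\le At=q^{D-1}/p$.
\item If $q=(Ap)^{1/(D+1)}$, then both expressions equal $q^{D-1}/p$ at $\delta_i=q^{-2}$. One of them increases with $\delta_i$ and the other decreases.
\item If $q=p$, then $\eps=t^2$ and $\delta_i\ge t^2/(4L^4)$. So the second expression is $\widetilde O(p^{D-2})$.
\end{enumerate}
Thus each list takes $\widetilde O(p^D)$ bits.
There are $O(L^2)$ lists in total, which completes the proof.\qed

\begin{thebibliography}{99}\small

\bibitem{aps} Y. Abbasi-Yadkori, D. P\'al, and C. Szepesv\'ari. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.

\bibitem{ayc} S. Amani, L. F. Yang, and C.-A. Cheng. Provably efficient lifelong reinforcement learning with linear function approximation. arXiv:2206.00270, 2022.

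\bibitem{afm} S. Arya, G. D. da Fonseca, and D. M. Mount. Optimal area-sensitive bounds for polytope approximation. SoCG, 2012; arXiv:2306.15648.

\bibitem{acfs} P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM J. Comput.}, 32, 2002.

\bibitem{bs} J. L. Bentley and J. B. Saxe. Decomposable searching problems I. \emph{J. Algorithms}, 1, 1980.

\bibitem{blm} J. Bourgain, J. Lindenstrauss, and V. Milman. Approximation of zonoids by zonotopes. \emph{Acta Math.}, 162, 1989.

\bibitem{bron} E. M. Bronshtein. $\eps$-entropy of convex sets and functions. \emph{Siberian Math. J.}, 17, 1976.

\bibitem{bi} E. M. Bronshtein and L. D. Ivanov. The approximation of convex sets by polyhedra. \emph{Siberian Math. J.}, 16, 1975.

\bibitem{dhk} V. Dani, T. P. Hayes, and S. M. Kakade. Stochastic linear optimization under bandit feedback. COLT, 2008.

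\bibitem{dudley} R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. \emph{J. Approx. Theory}, 10, 1974.

\bibitem{source} P. George John, A. Bhattacharyya, S. Maniu, D. Myrisiotis, and Z. Wu. Efficient, low-regret, online reinforcement learning for linear MDPs. arXiv:2411.10906, 2024.

\bibitem{heinrich} S. Heinrich. Multilevel Monte Carlo methods. \emph{Large-Scale Scientific Computing}, 2001.

\bibitem{jin} C. Jin, Z. Yang, Z. Wang, and M. I. Jordan. Provably efficient reinforcement learning with linear function approximation. COLT, 2020.

\bibitem{llw} Y. Li, H. Lin, and D. P. Woodruff. The $\ell_p$-subspace sketch problem in small dimensions with applications to support vector machines. SODA, 2023; arXiv:2211.07132.

\bibitem{mat} J. Matou\v sek. Improved upper bounds for approximation by zonotopes. \emph{Acta Math.}, 177, 1996.

\bibitem{rock} R. T. Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.

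\bibitem{schneider} R. Schneider. \emph{Convex Bodies: The Brunn--Minkowski Theory}. Second edition, Cambridge University Press, 2014.

\bibitem{sx} J. W. Siegel and J. Xu. Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks. \emph{Found. Comput. Math.}, 24, 2024.

\bibitem{wby} J. Wu, V. Braverman, and L. F. Yang. Accommodating picky customers: Regret bound and exploration complexity for multi-objective reinforcement learning. NeurIPS, 2021.

\bibitem{eleanor} A. Zanette, A. Lazaric, M. Kochenderfer, and E. Brunskill. Learning near optimal policies with low inherent Bellman error. ICML, 2020.

\bibitem{zw} A. Zanette and M. J. Wainwright. Stabilizing Q-learning with linear architectures for provably efficient learning. ICML, 2022; arXiv:2206.00796.

\end{thebibliography}

\end{document}
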